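\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mubf}{\boldsymbol{\mu}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bmon}{\beta^{\mathrm{mon}}}
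\newcommand{\ks}{k^{\star}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{rep}}}
\newcommand{\TPR}{\mathrm{TPR}_{\mathrm{rep}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{The exact detection boundary for replicability across many studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partial conjunction (PC) test certifies that a feature carries a signal in at least $u$ of $n$ studies. The power of existing PC $p$-values collapses as $u$ approaches $n$, and it has been unclear how much of this loss is unavoidable. We answer this question for a large number of Gaussian studies, with one-sided or two-sided hypotheses. If every standardized effect is at least $\rho\sqrt{2\log n}$, the smallest value of $n-u+1$ at which a valid test can guarantee power is $n^{1-\bs(\rho)}$, up to logarithmic factors. The exponent $\bs$ is the value of an obstacle problem for subharmonic functions in the plane. It is attained by a single PC $p$-value that is valid in finite samples and does not depend on $\rho$.

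For one-sided hypotheses the boundary has three phases. When $n-u\le n^{1/4}$, no test improves on the largest base $p$-value, so the steep loss near $u=n$ is intrinsic. In the other two phases, every monotone PC $p$-value is suboptimal by a power of $n$. We also find the boundaries for testing many features with false discovery rate control. Filtering does not improve the exponent against worst-case null features. When the null features have no effects, it replaces $n$ by the total number of signals in the data matrix.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Replicability analysis asks in how many studies a finding holds. The stronger the claim, the harder it is to certify, and the most convincing claim, that the finding holds in all or nearly all of the studies, is the hardest. This matters increasingly as the ``studies'' become the subjects of an imaging experiment, the tissues of an expression atlas or the sites of a consortium. In this paper we determine the strongest claim that any valid method can certify when the studies are numerous.

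Suppose that $n$ studies report independent $z$-scores
\begin{equation}\label{model}
z_j\sim \mathrm N(\mu_j,1),\qquad j\in[n]\equiv\{1,\dots,n\}.
\end{equation}
The base hypothesis of study $j$ is $H_j:\mu_j\in\cA$. In the \emph{one-sided case}, $\cA=(-\infty,0]$ and the base $p$-value is $p_j=\Phi(-z_j)$. In the \emph{two-sided case}, $\cA=\{0\}$ and $p_j=2\Phi(-|z_j|)$. For a replicability level $u\in[n]$, the \emph{partial conjunction} (PC) null hypothesis \citep{BH08} is
\begin{equation}\label{PCnull}
H^{u/[n]}:\ |\{j\in[n]:\mu_j\in\cA\}|\ge k,\qquad k\equiv n-u+1 .
\end{equation}
We call $k$ the \emph{deficit}. A smaller deficit is a stronger claim, and $k=1$ is maximum replicability. A test is \emph{valid} if it keeps its level at every $\mubf\in\bR^n$ satisfying \eqref{PCnull}. Power will be assessed over
\[
\Theta(\delta)\equiv\{\mubf\in\bR^n:\dist(\mu_j,\cA)\ge\delta\text{ for all }j\},\qquad \delta=\rho\sqrt{2\log n},\quad \rho\in(0,1],
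\]
where every study has an effect of size at least $\delta$ and the effects are otherwise arbitrary. The per-study sample size is proportional to $\rho^2$.

Our starting point is \citet[Sec.~2.1]{TL25}. Simulating features with a signal in every study, they found that standard PC $p$-values lose power abruptly at $u=n$, and that multiplicity correction aggravates the loss. This motivated their ParFilter procedure. They left open a theoretical account of the loss and a lower bound for it. Three questions lie behind that request. How small a deficit can be certified at a given effect size? Do the PC $p$-values in use reach this limit? How much can be recovered by filtering across features? Our answers are as follows.

\begin{enumerate}[(i)]
\item The smallest certifiable deficit is $n^{1-\bs(\rho)}$ up to powers of $\log n$, uniformly in $\rho$ (Theorem~\ref{thm:main}). The exponent is the value at the origin of the largest subharmonic function that lies below an explicit obstacle and is non-positive on the set of alternative effects. For one-sided hypotheses,
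\[
\bs(\rho)\asymp\sqrt\rho\ \text{ as }\rho\to0,\qquad
\bs(\rho)=\tfrac12+\rho^2\ \text{ on }[\rho_0,\tfrac12],\qquad
\bs(\rho)=2\rho-\rho^2\ \text{ on }[\tfrac12,1],
\]
with a transition point $\rho_0\le\sqrt2/\pi<1/2$ (Theorem~\ref{thm:shape}).

\item Monotone PC $p$-values, which include all those of Benjamini--Heller type, reach only the exponent $2\rho-\rho^2$ in the one-sided case and $\rho^2$ in the two-sided case (Theorem~\ref{thm:mono}). These are strictly smaller than $\bs(\rho)$ for $\rho<1/2$ and $\rho<1$ respectively. In between, the worst-case power of every monotone test is asymptotically at most its level, while ours tends to one.

\item With many features and false discovery rate control, the worst-case exponent is still $\bs$, for procedures of any kind. If $s$ features replicate and the others have no effects, the limit improves to $n(ns)^{-\bs(\delta/\sqrt{2\log(ns)})}$, and a partition-and-filter procedure attains it. Monotone procedures obtain no such improvement (Theorem~\ref{thm:fdr}).
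\end{enumerate}

\citet{WO19} characterized the admissible monotone PC tests. They also constructed non-monotone tests that dominate them, but observed gains only where power is low. By (ii), the gain can be as large as possible. \citet{LZJ22} proposed a non-monotone conditional PC test. Methods that share information across features include those of \citet{BoH18}, \citet{Ada22}, \citet{DHZ23} and \citet{LL26}, the last with minimax properties for an estimator of the type~I error. These works take the number of studies as fixed.

The closest results for large $n$ give rates. \citet{CDRV21} showed that the smallest of $n$ Gaussian means, when shared by at least $k\le n/2$ of them, can be estimated at the minimax rate $\log^2(n/k)/\log^{3/2}n$. The order $\sqrt\rho$ in (i) is the testing counterpart of their rate. \citet{CV19} found the separation rates for testing the sparsity of a Gaussian mean, which is the two-sided null \eqref{PCnull}. An unspecified constant factor in $\delta$ amounts to an unspecified power of $n$ in $k$, so rates do not identify the exponent or its phases. The curves $\frac12+\rho^2$ and $2\rho-\rho^2$ form the boundary of \citet{In97} and \citet{DJ04}, which would govern the one-sided problem if all nonzero effects were known to equal $\delta$. The function $\bs$ gives the exact price of unknown, unequal effects. Among our tools, the use of convex duality and complex analysis for two-point lower bounds follows \citet{PW19}. The approximation of a subharmonic function by logarithms of entire functions is classical \citep{Ho90,De92}.

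Section~\ref{sec:mono} treats monotone PC $p$-values. Section~\ref{sec:main} constructs the new $p$-value and states the boundary. Section~\ref{sec:fdr} turns to many features, and Section~\ref{sec:disc} discusses open problems and limitations. The proofs are in the appendices.

\subsection{Additional notation}
Throughout, $n\ge8$ and $L\equiv\log n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\Phi$ for the standard normal distribution function, and $p_{(1)}\le\dots\le p_{(n)}$ for the ordered base $p$-values. Complex numbers are written $\zeta=x+\ii y$. The rescaled score $t_j\equiv z_j/\sqrt{2L}$ has density $\phi_L(\cdot-\mu_j/\sqrt{2L})$, where $\phi_L(t)\equiv\sqrt{L/\pi}\,e^{-Lt^2}$. For a function $T$ on $\bR$, we let
\[
h_T(x)\equiv\int T(t)\phi_L(t-x)\,dt .
\]

\section{Testing with monotone PC $p$-values}\label{sec:mono}

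\begin{definition}[Monotone tests and procedures]
A test based on $p_1,\dots,p_n$ is monotone if lowering any base $p$-value never lowers its rejection probability. A multiple testing procedure is monotone if lowering any base $p$-value never removes a rejection.
\end{definition}

The usual PC $p$-values apply the Bonferroni, Fisher, Stouffer or Simes combining function to the $k$ largest base $p$-values. They are monotone, as are all generalized Benjamini--Heller PC (GBHPC) $p$-values \citep{WO19}. Another example, built on the combination of \citet{Wi51}, is $p_{(n)}^k$. It is valid because $p_{(n)}$ is at least the maximum of $k$ independent null $p$-values.

\subsection{The power of monotone tests near $u=n$}

When $u=n$, every GBHPC $p$-value is at least $p_{(n)}$. If the base $p$-values are i.i.d.\ with distribution function $G$, its power at level $\alpha$ is therefore at most $G(\alpha)^n$. When $u=n-1$, the power of $p_{(n)}^2$ is $G(\sqrt\alpha)^n$. For the four $\mathrm{Beta}(0.26,7)$ studies of \citet{TL25} and $\alpha=0.05$, these numbers are $0.37$ and $0.89$, in agreement with their simulation. For large $n$ we can describe all deficits at once. Let
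\[
\bmon(\rho)\equiv 2\rho-\rho^2\ \text{ in the one-sided case},\qquad \bmon(\rho)\equiv\rho^2\ \text{ in the two-sided case}.
\]

\begin{theorem}[Boundary for monotone tests]\label{thm:mono}
Fix $\rho,\beta\in(0,1]$ and a level $\alpha\in(0,1/2)$. Let $n\to\infty$ with $k=n^{1-\beta+o(1)}$.
\begin{enumerate}[(i)]
\item If $\beta<\bmon(\rho)$, the power of $p_{(n)}^k$ tends to one uniformly over $\Theta(\delta)$.
\item If $\beta>\bmon(\rho)$, every valid monotone test has power at most $\alpha+o(1)$ at $(\delta,\dots,\delta)$.
\item If $\beta>\rho^2$, the Bonferroni, Fisher, Stouffer and Simes PC $p$-values have power tending to zero at $(\delta,\dots,\delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mono}. It compares the alternative with a null in which $u-1$ effects are enormous. A non-monotone test can recognize and discount that null, so Theorem~\ref{thm:mono} does not limit tests in general.

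\section{An optimal PC $p$-value}\label{sec:main}

\subsection{Betting functions}
We multiply one factor $1-T(t_j)$ per study, as in testing by betting \citep{WR24}. Two conditions are placed on the \emph{betting function} $T$. The first gives validity and the second gives power. Let
\[
D_\rho\equiv\{x\in\bR:\dist(x,\cA)\ge\rho\}
\]
be the set of rescaled alternative effects.

\begin{condition}[Validity]\label{cond:valid}
$|T|\le1/2$, $h_T\ge0$ on $\bR$, and $h_T\ge\eta$ on $\cA$, where $\eta\equiv h_T(0)$.
\end{condition}

\begin{condition}[Small loss under the alternative]\label{cond:loss}
$h_{T+2T^2}\le1/n$ on $D_\rho$, and $h_{T+2T^2}(0)\le3\eta/2$.
\end{condition}

If Condition~\ref{cond:valid} holds and at least $k$ base nulls are true, independence gives
\begin{equation}\label{evalue}
\E\Big[e^{k\eta}\prod_{j\in[n]}(1-T(t_j))\Big]=e^{k\eta}\prod_{j\in[n]}\Big(1-h_T\big(\mu_j/\sqrt{2L}\big)\Big)\le1 .
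\end{equation}
The quantity in brackets is thus an $e$-value for $H^{u/[n]}$. Under Condition~\ref{cond:loss} it is large on $\Theta(\delta)$ once $k\eta$ is large, so we seek the largest possible $\eta$.

\subsection{The boundary exponent}
Conditions~\ref{cond:valid} and~\ref{cond:loss} allow $n|T(t)|$ to be roughly as large as $n^{b(t)}$, where
\begin{equation}\label{obstacle}
b(t)\equiv\frac{1+(\dist(t,D_\rho)\wedge1)^2}{2}.\quad\text{Put}\quad
B(x)\equiv\sup_{t\in\bR}\{b(t)-(x-t)^2\},\quad Q(\zeta)\equiv B(x)+y^2 .
\end{equation}
The function $h_T$ is entire, and $n|h_T(\zeta)|$ is then at most about $n^{Q(\zeta)}$. It is also at most $1$ on $D_\rho$. Since $\log|h_T|$ is subharmonic, this suggests the following definition.

\begin{definition}[Boundary exponent]\label{def:beta}
Let $\cW_\rho$ be the set of subharmonic functions $W$ on $\bC$ with $W\le Q$ on $\bC$ and $W\le0$ on $D_\rho$. Define
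\[
U_\rho(\zeta)\equiv\sup_{W\in\cW_\rho}W(\zeta)\qquad\text{and}\qquad\bs(\rho)\equiv U_\rho(0).
\]
\end{definition}

The next two propositions show that this relaxation loses only logarithmic factors.

\begin{proposition}[Existence of a nearly optimal betting function]\label{prop:bet}
For each $\rho\in(0,1]$, there is a function $T_\rho$ that meets Conditions~\ref{cond:valid} and~\ref{cond:loss} with $\eta=\eta_\rho\ge cL^{-38}n^{\bs(\rho)-1}$.
\end{proposition}

\begin{proposition}[Existence of indistinguishable effect distributions]\label{prop:priors}
There is an absolute constant $c_0>0$ with the following property. For each $\rho\in(0,1]$, there are probability measures $\Lambda_0$ and $\Lambda_1$ on $\bR$ such that
\[
\Lambda_0(\{0\})=\varepsilon\equiv c_0L^{-5/2}n^{-\bs(\rho)},\qquad\Lambda_1(D_\rho)=1,
\]
and the total variation distance between $(\Lambda_0*\phi_L)^{\otimes n}$ and $(\Lambda_1*\phi_L)^{\otimes n}$ is at most $8/L$.
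\end{proposition}

Their proofs are in Appendices~\ref{app:bet} and~\ref{app:priors}. To remove the dependence on $\rho$, let $A\equiv\lceil L^2\rceil$ and define
\begin{equation}\label{phat}
\hat p_k\equiv1\wedge\min_{\rho\in\{1/A,\,2/A,\,\dots,\,1\}}\frac{A\,e^{-k\eta_\rho}}{\prod_{j\in[n]}(1-T_\rho(t_j))}.
\end{equation}
By \eqref{evalue}, Markov's inequality and a union bound, $\hat p_k$ is a valid PC $p$-value for every $n$ and $k$. It is non-increasing in $k$, so it also yields an upper confidence bound on the number of true base nulls.

\subsection{Main theoretical results}
Write $\ks\equiv n^{1-\bs(\rho)}$ for the critical deficit.

\begin{theorem}[Detection boundary for partial conjunction]\label{thm:main}
Let $n\ge8$, $u\in[n]$ and $\rho\in(0,1]$. In both the one-sided and the two-sided case, the following hold.
\begin{enumerate}[(i)]
\item Suppose that at most $k/2$ of the $\mu_j$ are zero and all the others satisfy $\dist(\mu_j,\cA)\ge\delta$. Then
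\[
\E[\hat p_k]\le CL^2\exp\Big(-\frac{c\,k}{L^{38}\,\ks}\Big).
\]
In particular, if $k\ge L^{40}\ks$, the power of $\hat p_k$ at any fixed level tends to one uniformly over $\Theta(\delta)$.
\item If $k\le L^{-4}\ks$, every valid level-$\alpha$ test of $H^{u/[n]}$ has power at most $\alpha+C/L$ at some $\mubf\in\Theta(\delta)$.
\end{enumerate}
\end{theorem}

The next theorem evaluates the exponent and compares it with that of monotone tests.

\begin{theorem}[Phases of the boundary]\label{thm:shape}
The function $\bs$ is continuous and non-decreasing.
\begin{enumerate}[(i)]
\item In the one-sided case, there is a $\rho_0\in(0,\sqrt2/\pi]$ such that
\[
\bs(\rho)=\tfrac12+\rho^2\ \text{ on }[\rho_0,\tfrac12]\qquad\text{and}\qquad\bs(\rho)=2\rho-\rho^2\ \text{ on }[\tfrac12,1].
\]
On $(0,\rho_0)$, $\bs$ is real analytic, strictly increasing and less than $\frac12+\rho^2$. For all small $\rho$, we have $\sqrt\rho\le\bs(\rho)\le3\sqrt\rho$.
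\item In the two-sided case, $\bs(\rho)=(1+\rho^2)/2$ on $[2\sqrt2/\pi,1]$, and
\[
\rho\sqrt{2-4\rho^2}\le\bs(\rho)\le\sqrt2\,\rho+\rho^2/2\qquad\text{for }\rho\le1/\sqrt2 .
\]
\item $\bs(\rho)>\bmon(\rho)$ for all $\rho<1/2$ in the one-sided case, and for all $\rho<1$ in the two-sided case.
\end{enumerate}
\end{theorem}

The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:shape}.

\begin{example}[The loss near $u=n$ is intrinsic]\label{ex:cliff}
Take one-sided hypotheses and $k=n^\kappa$ with $0<\kappa\le1/4$. The effect size needed by the best of all valid tests is
\[
\delta\sim\sqrt{2\log n}-\sqrt{2\log k},\qquad\text{that is,}\qquad\rho=1-\sqrt\kappa ,
\]
and $p_{(n)}^k$ attains it. This curve has infinite slope at $\kappa=0$. The last steps towards maximum replicability are therefore the most expensive, whichever test is used.
\end{example}

\begin{example}[The loss further from $u=n$ is avoidable]
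For $k=n^{1-\beta}$ with $\beta$ small, Theorems~\ref{thm:mono} and~\ref{thm:shape} give the following requirements on $\rho^2$, and hence on the per-study sample size.
\begin{center}
\begin{tabular}{lccc}
\toprule
& Four standard combinations & Best monotone test & Best test, $\hat p_k$\\
\midrule
One-sided & at least $\beta$ & $\sim\beta^2/4$ & $\asymp\beta^4$\\
Two-sided & at least $\beta$ & $\beta$ & $\sim\beta^2/2$\\
\bottomrule
\end{tabular}
\end{center}
In both cases, the factor lost by insisting on monotonicity is unbounded as $\beta\to0$.
\end{example}

\section{Many features with false discovery rate control}\label{sec:fdr}

Now let $z_{ij}\sim\mathrm N(\mu_{ij},1)$ be independent for features $i\in[m]$ and studies $j\in[n]$, with one PC null per feature. For a rejection set $\widehat\cR\subseteq[m]$, let $\FDR$ be the expected fraction of its members whose PC null is true (with $0/0=0$). Let $\TPR$ be the expected fraction of the false PC nulls that it contains. A procedure is \emph{valid} if $\FDR\le q$ for every mean matrix, where $q\in(0,1)$ is fixed.

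Let $\cM$ be the set of mean matrices that have $s\ge1$ rows in $\Theta(\delta)$ and whose other rows satisfy the PC null. Let $\cM_0\subseteq\cM$ consist of those whose other rows are zero, the setting in which unpromising features are easy to filter out. The following procedure is designed for $\cM_0$. It borrows the cross-group selection of \citet{BoH18} and \citet{TL25}, and then tests the selected entries jointly.

\begin{algo}[Partition, filter and pool]\label{alg}\leavevmode
\begin{enumerate}[1.]
\item Partition $[n]$ into groups $\cG_1$ and $\cG_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\item For $\ell=1,2$, let $\cS_\ell$ contain the features for which at least $7/12$ of the base $p$-values \emph{outside} $\cG_\ell$ are at most $1/2$. Let $\cR=\cS_1\cap\cS_2$ and $k'=\lceil qk|\cR|/4\rceil$.
\item For $\ell=1,2$, compute $\hat p^{(\ell)}_{k'}$ by applying \eqref{phat} to the $N_\ell=|\cS_\ell||\cG_\ell|$ scores indexed by $\cS_\ell\times\cG_\ell$, with $N_\ell$ in place of $n$. Set it to $1$ if $N_\ell<8$.
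\item Output $\widehat\cR=\cR$ if both $p$-values are at most $q/4$, and $\widehat\cR=\emptyset$ otherwise.
\end{enumerate}
\end{algo}

Let $N\equiv ns$ and $L_N\equiv\log N$, and define the pooled critical deficit
\[
\ks_s\equiv n\,N^{-\bs(\delta/\sqrt{2L_N})},\qquad\text{so that }\ks_1=\ks .
\]

\begin{theorem}[Boundaries under $\FDR$ control]\label{thm:fdr}
Algorithm~\ref{alg} is valid for all $m$, $n$ and $u$. Let $n\to\infty$ with $s/m\to0$ and $1\le\delta\le\sqrt{2L}$.
\begin{enumerate}[(i)]
\item If $k\ge L^{40}\ks\log m$, the Bonferroni procedure applied to the PC $p$-values \eqref{phat} has $\inf_{\cM}\TPR\to1$. If $k\le L^{-4}\ks$, every valid procedure has $\inf_{\cM}\TPR\le q+o(1)$.
\item If $k\ge L_N^{40}\ks_s$ and $\log m=o(n)$, Algorithm~\ref{alg} has $\inf_{\cM_0}\TPR\to1$. If $k\le L_N^{-4}\ks_s$, every valid procedure has $\inf_{\cM_0}\TPR\le q+o(1)$.
\item If $\rho$ is fixed and $k=n^{1-\beta+o(1)}$ with $\beta>\bmon(\rho)$, every valid monotone procedure has $\inf_{\cM_0}\TPR\le q+o(1)$.
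\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fdr}. Part (iii) covers the Benjamini--Hochberg procedure with any GBHPC $p$-values. Parts (ii) and (iii) together show that non-monotone sharing of information across features is necessary for optimal power on $\cM_0$, and they measure its value.

\begin{example}[Filtering at maximum replicability]
Consider $\cM_0$. In the one-sided case with $s=n^\sigma$, $k=n^\kappa$, $\sigma>0$ and $4(\kappa+\sigma)\le1+\sigma$, the threshold in (ii) is
\[
\rho=\sqrt{1+\sigma}-\sqrt{\kappa+\sigma}.
\]
The infinite slope of Example~\ref{ex:cliff} has disappeared. At $u=n$, having $n^{1/3}$ replicated features cuts the required sample size to one third.

In the two-sided case with a fixed $\delta\ge1$, Theorem~\ref{thm:shape}(ii) gives $\log(n/\ks_s)=\delta\sqrt{L_N}+O(1)$. The number of replicated features that is necessary and sufficient for certifying $u=n$ is therefore
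\[
s=\exp\big\{(1+o(1))(\log n)^2/\delta^2\big\}.
\]
\end{example}

\section{Discussion}\label{sec:disc}

The low power of replicability analysis has three separate sources. One is the information in a single feature, which limits every test to the exponent $\bs$. The second is monotonicity, which lowers the exponent to $\bmon$. The third is testing features in isolation, which replaces $\ks_s$ by $\ks$. Theorems~\ref{thm:mono}, \ref{thm:main} and~\ref{thm:fdr} determine the exponent of each.

\subsection{Future directions}
We have not found a closed form for $\bs$ at small $\rho$, nor the value of $\rho_0$. Both are determined by Definition~\ref{def:beta}. It would also be useful to interpolate between $\cM_0$ and $\cM$ by limiting the number of partially replicated features, and to allow informative covariates, which our lower bounds do not cover.

\subsection{Current limitations}
Our results concern many independent Gaussian studies with known variances. Unlike a GBHPC $p$-value, $\hat p_k$ relies on the Gaussian law of the non-null scores as well as that of the null ones. The logarithmic powers are crude, and we make no claim of better power for a handful of studies. For a given $n$, one would maximize $\eta$ under Conditions~\ref{cond:valid} and~\ref{cond:loss} directly. This is a convex program, and each of its feasible points gives a valid test.

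\appendix

\section{Technical lemmas}\label{app:lemmas}

We use standard facts about subharmonic functions from \citet{Ra95}: the maximum principle, gluing, Poisson modification and the removal of isolated singularities. When $\rho$ is fixed we write $D$, $\cW$, $U$ and $\bs$ without it.

\subsection{Lemmas regarding the obstacle problem}

The functions $b$ and $B$ in \eqref{obstacle} are $1$-Lipschitz with values in $[\frac12,1]$. Since $B(x)+x^2$ is convex, $Q$ is subharmonic. Maximizing in \eqref{obstacle} gives, in the one-sided case and with $d=\rho-x$,
\begin{equation}\label{B1}
B(x)=\tfrac12+(d\vee0)^2\ \text{ for }d\le\tfrac12,\qquad B(x)=1-((1-d)\vee0)^2\ \text{ for }d\ge\tfrac12 .
\end{equation}
In the two-sided case it gives
\begin{equation}\label{B2}
B(x)=\tfrac12+((\rho-|x|)\vee0)^2\ \text{ for }|x|\ge\tfrac\rho2,\qquad B(x)=\tfrac{1+\rho^2}{2}-x^2\ \text{ for }|x|\le\tfrac\rho2 .
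\end{equation}
The function
\[
b(t)-t^2=\tfrac12(1-t^2)+\tfrac12\Big\{(1-t^2)\wedge\inf_{x'\in D}(x'^2-2x't)\Big\}
\]
is concave. Choosing $-2x$ to be a supergradient at $t$ shows that
\begin{equation}\label{legendre}
\text{for each }t\in\bR\text{ there is an }x\in\bR\text{ with }B(x)+(x-t)^2=b(t).
\end{equation}
Finally, $\cW$ contains $0$ and the harmonic function
\begin{equation}\label{H}
H(\zeta)\equiv\re\{1-(\zeta-\rho+1)^2\}\ \text{ (one-sided)},\qquad H(\zeta)\equiv\re\{\rho^2-\zeta^2\}\ \text{ (two-sided)},
\end{equation}
as is seen by taking $t=\rho-1$ or $t=0$ in \eqref{obstacle}. Hence $U\ge0$ and $\bmon=H(0)\le\bs\le1$.

\begin{lemma}[Regularity of $U$]\label{lem:reg}\leavevmode
\begin{enumerate}[(i)]
\item $U(\zeta)\le3\sqrt{\dist(\zeta,D)}$ whenever $\dist(\zeta,D)<1$.
\item $U(\zeta+\xi)\le U(\zeta)+2|\xi||y|+3\sqrt{|\xi|}$ for $|\xi|<1$.
\item $U$ is continuous, belongs to $\cW$, satisfies $U(\bar\zeta)=U(\zeta)$, and is harmonic on $\{U<Q\}\setminus D$.
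\item $0\le\bs(\rho)-\bs(\rho')\le3\sqrt{\rho-\rho'}$ for $0<\rho'<\rho\le1$, and $\bs(\rho)\le3\sqrt\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W\in\cW$ and $x_0\in D$. The set $D$ contains a half-line starting at $x_0$, say $[x_0,\infty)$. The map $\tau=\sqrt{x_0-\zeta}$ sends the unit disc about $x_0$, slit along this half-line, onto the right half-disc. There the harmonic function
\[
\omega=\frac4\pi\re\arctan\tau=\frac2\pi\arctan\frac{2\re\tau}{1-|\tau|^2}
\]
is non-negative, equals $1$ on the circular arc, and is at most $4|\tau|/\pi$. We have $W\le0$ on the slit and $W\le Q\le2$ on the closed disc. The maximum principle gives $W\le2\omega\le3\sqrt{|\zeta-x_0|}$.

(ii) For $W\in\cW$, the function $W(\zeta+\xi)-2y\im\xi-3\sqrt{|\xi|}$ is subharmonic in $\zeta$. It is non-positive on $D$ by (i). It is at most $Q(\zeta)$ because $Q(\zeta+\xi)\le Q(\zeta)+2y\im\xi+|\xi|+|\xi|^2$. So it is at most $U(\zeta)$, and we take the supremum over $W$.

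(iii) Continuity follows from (ii), and a continuous supremum of subharmonic functions is subharmonic. The class $\cW$ is invariant under conjugation. On a small enough disc about a point of $\{U<Q\}\setminus D$, the Poisson modification of $U$ stays below $Q$. It thus belongs to $\cW$ and must equal $U$.

(iv) We have $D_\rho\subseteq D_{\rho'}$, and each point of $D_{\rho'}$ is within $\rho-\rho'$ of $D_\rho$. Hence the obstacles satisfy $Q_{\rho'}\le Q_\rho\le Q_{\rho'}+\rho-\rho'$. It follows that $\cW_{\rho'}\subseteq\cW_\rho$ and, by (i), that $U_\rho-3\sqrt{\rho-\rho'}\in\cW_{\rho'}$. The last claim follows from (i) and $\bs\le1$.
\end{proof}

\begin{lemma}[An explicit barrier]\label{lem:barrier}
Let $a=\sqrt2/\pi$. There is a continuous $V\ge0$ on $\bC$ that vanishes for $x\le-a$, equals $\frac12$ on $[0,\infty)$, and is such that $y^2-V$ is subharmonic. Moreover $\frac12-V(-\rho)\ge\sqrt\rho$ for all small $\rho>0$.
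\end{lemma}

\begin{proof}
On the open first quadrant, define the holomorphic functions
\[
\zeta(\tau)=a(\tau\arccot\tau-1),\qquad\Psi(\tau)=\frac{(1-\tau^2)\arccot\tau+\tau}{\pi}.
\]
They satisfy $\Psi'=-\sqrt2\,\tau\zeta'$. Their boundary values are as follows.
\begin{itemize}
\item As real $\tau$ decreases from $\infty$ to $0$, $\zeta$ decreases from $0$ to $-a$.
\item For $\tau=\ii r$ with $0<r<1$, we have $\arccot\tau=\pi/2-\ii\artanh r$. So $\zeta=a(r\artanh r-1)+\ii r/\sqrt2$ traces a simple curve $\gamma$ from $-a$ to $\infty$, on which $\re\Psi=(1+r^2)/2=\frac12+y^2$.
\item For $\tau=\ii r$ with $r>1$, we have $\arccot\tau=-\ii\artanh(1/r)$. So $\zeta$ decreases from $+\infty$ to $0$, and $\re\Psi=0$.
\end{itemize}
Thus $\zeta(\cdot)$ extends continuously as a map into the sphere, has bounded imaginary part, and maps the boundary of the quadrant bijectively onto a Jordan curve. By the argument principle, it maps the quadrant conformally onto the part $\Omega^+$ of the strip $0<y<1/\sqrt2$ that lies to the right of $\gamma$.

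Put $V=\frac12+y^2-\re\Psi$ on the closure of $\Omega^+$, put $V=0$ on the rest of the closed upper half-plane, and extend $V$ evenly in $y$. Then $V$ is continuous and has the stated values. In $\Omega^+$ its Laplacian is $2$, and
\[
\partial_xV=\sqrt2\re\tau>0,\qquad\partial_yV=2y-\sqrt2\im\tau .
\]
Since $V=0$ on $\gamma$, the first formula gives $V\ge0$. The gradient vanishes on $\gamma$, and $\partial_yV=0$ on $(-a,0)$, so $V$ is $C^1$ across these arcs. On $(0,\infty)$ the upper derivative $\partial_yV$ is negative, so this half-line contributes a negative measure to the Laplacian. The points $0$ and $-a$ are removable. Hence $y^2-V$ is subharmonic.

As $\tau\to\infty$ along the reals, $-\zeta\sim a/(3\tau^2)$ and $\Psi\sim4/(3\pi\tau)$. Therefore $\frac12-V(-\rho)\sim4(3\sqrt2\pi)^{-1/2}\sqrt\rho$, and this constant exceeds $1$.
\end{proof}

\subsection{An additional lemma from the literature}

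\begin{lemma}[Theorem 4.4.2 of \citet{Ho90}, in one variable]\label{lem:horm}
Let $\psi$ be subharmonic on $\bC$ and suppose that $\int_\bC|g|^2e^{-\psi}<\infty$. Then $\partial v/\partial\bar\zeta=g$ has a distributional solution with
\[
\int_\bC|v|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int_\bC|g|^2e^{-\psi}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:mono} (Boundary for monotone tests)}\label{app:mono}

Let $\bar G(x)\equiv\Pr(1-p_j\le x)$ when $\mu_j=\delta$. This function is convex with $\bar G(0)=0$, because the density of $p_j$ is non-increasing. In the one-sided case, $\bar G(x)=\Phi(\Phi^{-1}(x)-\delta)$. In the two-sided case, the likelihood ratio of $|z_j|$ is $e^{-\delta^2/2}\cosh(\delta z_j)$. If $x\to0$ with $x=n^{\beta-1+o(1)}$, then $\bar G(x)$ equals $n^{-(\sqrt{1-\beta}+\rho)^2+o(1)}$ and $n^{\beta-1-\rho^2+o(1)}$ respectively. In both cases,
\begin{equation}\label{tail}
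n\bar G(x)\to0\ \text{ if }\beta<\bmon,\qquad n\bar G(x)\to\infty\ \text{ if }\beta>\bmon .
\end{equation}

(i) The $p$-value $p_j$ is stochastically decreasing in $\dist(\mu_j,\cA)$. The probability of not rejecting is therefore at most $n\bar G(1-\alpha^{1/k})$, which tends to zero by \eqref{tail}.

(ii) Let $\Gamma_j$ be the partial sums of i.i.d.\ standard exponential variables, and let $\varpi$ be an independent uniform permutation of $[n]$. Define
\[
1-p_{\varpi(j)}=\bar G^{-1}(\Gamma_j/\Gamma_{n+1})\ \text{ for }j\le n,\qquad1-p'_{\varpi(j)}=\Gamma_j/\Gamma_{k+1}\ \text{ for }j\le k .
\]
Generate the remaining $p'_j$ from independent $\mathrm N(M,1)$ scores. Then $\mathbf p$ has the law of the base $p$-values at $(\delta,\dots,\delta)$. The vector $\mathbf p'$ has their law under the prior $\Pi^{\mathrm{mon}}$ that places $k$ zeros at random and sets the other means to $M$. This prior is supported on the PC null.

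With probability at least $1-3/L$, we have $\Gamma_1/\Gamma_{k+1}\ge1/(kL)$ and $\Gamma_{k+1}/\Gamma_{n+1}\le kL/n$. By \eqref{tail}, $\bar G(1/(kL))\ge1/n$ for large $n$. On this event, convexity gives, for all $j\le k$,
\[
\bar G\Big(\frac{\Gamma_j}{\Gamma_{k+1}}\Big)\ge\frac{\Gamma_j}{\Gamma_{k+1}}\cdot\frac{kL}{n}\ge\frac{\Gamma_j}{\Gamma_{n+1}},
\]
that is, $p'_{\varpi(j)}\le p_{\varpi(j)}$. Choosing $M=M_n$ large enough, we obtain
\begin{equation}\label{coupling}
\Pr(p'_j\le p_j\text{ for all }j\in[n])\ge1-4/L .
\end{equation}
A valid monotone test therefore has power at most $\alpha+4/L$.

(iii) The number of base $p$-values above $1/2$ is binomial with mean $n^{1-\rho^2+o(1)}$, so it is at least $k$ with probability tending to one. On this event, each of the four combinations of the $k$ largest is at least $1/2$. This is immediate except for Fisher's. For that one, if $X_1,\dots,X_k$ are independent and uniform, then $\prod X_j$ and $\prod(1-X_j)$ have the same law and one of them is at most $2^{-k}$. \qed

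\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:bet} (Existence of a nearly optimal betting function)}\label{app:bet}

\emph{Step 1: an entire function that follows $U$.}
Let $\psi=(L-1)U$. By Lemma~\ref{lem:reg}(ii) and $L\ge2$,
\begin{equation}\label{osc}
\psi(\zeta+\xi)\le\psi(\zeta)+|y|+3\qquad\text{for }|\xi|\le L^{-2}.
\end{equation}
In particular, $|\psi-\psi(0)|\le4$ on the disc $|\zeta|\le L^{-2}$. Let $\chi:\bC\to[0,1]$ be smooth and supported in this disc, with $\chi=1$ for $|\zeta|\le L^{-2}/2$ and $|\nabla\chi|\le CL^2$. Then $g=\zeta^{-1}\partial\chi/\partial\bar\zeta$ satisfies $\int|g|^2e^{-\psi}\le CL^4e^{-\psi(0)}$.

Take $v$ from Lemma~\ref{lem:horm}. The function $f=\chi-\zeta v$ is entire, and $f(0)=1$ because $v$ is holomorphic near $0$. Also,
\[
\int|f|^2e^{-\psi}(1+|\zeta|^2)^{-3}\le CL^4e^{-\psi(0)} .
\]
The mean value inequality on the disc of radius $L^{-2}$ about $\zeta$, together with \eqref{osc}, gives
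\[
|f(\zeta)|^2\le CL^8(1+|\zeta|^2)^3\exp\{\psi(\zeta)-\psi(0)+|y|\}.
\]
Let $h_0(\zeta)=f(\zeta)\overline{f(\bar\zeta)}\,(\sin\zeta/\zeta)^8$. This function is entire and non-negative on $\bR$, with $h_0(0)=1$. Since $|\sin\zeta/\zeta|\le Ce^{|y|}/(1+|\zeta|)$ and $e^{-\psi(0)}\le e\,n^{-\bs}$,
\begin{equation}\label{h0}
|h_0(\zeta)|\le CL^8n^{-\bs}(1+|\zeta|^2)^{-1}\exp\{(L-1)U(\zeta)+9|y|\}.
\end{equation}
In particular $|h_0|\le CL^8$ for $|\zeta|\le L^{-2}$. Cauchy's estimate then shows that $h_0\ge\frac12$ on $[0,cL^{-10}]$.

\smallskip
\emph{Step 2: covering the null region.}
In the two-sided case, let $h_1=h_0$. In the one-sided case, let $h_1(\zeta)=\int_0^\infty h_0(\zeta+r)\,dr$. This is entire and non-increasing on $\bR$, and in this case $Q$ is non-increasing in $x$ and $D$ is stable under shifts to the right. In both cases we get $h_1\ge0$ on $\bR$, $h_1\ge h_1(0)\ge cL^{-10}$ on $\cA$, and, from \eqref{h0},
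\begin{equation}\label{h1}
h_1\le CL^8n^{-\bs}\ \text{ on }D,\qquad|h_1(\zeta)|\le CL^8n^{B(x)-\bs}e^{(L-1)y^2+9|y|}\ \text{ on }\bC .
\end{equation}

\smallskip
\emph{Step 3: inverting the Gaussian convolution.}
Define $T_1(t)=\int h_1(t+\ii y)\phi_L(y)\,dy$. It is real because $h_1(\bar\zeta)=\overline{h_1(\zeta)}$. By \eqref{h1}, Fubini's theorem and the mean value property,
\[
h_{T_1}(x)=\frac L\pi\int_\bC h_1(x+\xi)e^{-L|\xi|^2}\,d^2\xi=h_1(x).
\]
The bound \eqref{h1} also allows us to move the line of integration. For every real $x$,
\[
|T_1(t)|=\sqrt{L/\pi}\,\Big|\int h_1(x+\ii y)e^{L(x+\ii y-t)^2}dy\Big|\le CL^{17/2}n^{B(x)+(x-t)^2-\bs}\int e^{-y^2+9|y|}dy .
\]
Choosing $x$ by \eqref{legendre}, we obtain $|T_1(t)|\le CL^{17/2}n^{b(t)-\bs}$.

\smallskip
\emph{Step 4: scaling.}
Let $T=\lambda n^{\bs-1}T_1$ with $\lambda>0$. Then
\[
|T(t)|\le C\lambda L^{17/2}n^{b(t)-1},\qquad h_T\le C\lambda L^8/n\ \text{ on }D,\qquad\eta\ge c\lambda L^{-10}n^{\bs-1},
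\]
and
\[
h_{T^2}(x)\le C\lambda^2L^{18}n^{-1}\int n^{(\dist(t,D)\wedge1)^2-(t-x)^2}\,dt .
\]
The region $|t-x|>1$ contributes at most $1$ to the integral. The exponent is at most $0$ if $x\in D$. If $x=0$, it is maximized at $t=\rho-1$ (one-sided) or $t=0$ (two-sided), where it equals $\bmon\le\bs$. Hence
\[
h_{T^2}\le C\lambda^2L^{18}/n\ \text{ on }D,\qquad h_{T^2}(0)\le C\lambda^2L^{18}n^{\bs-1}\le C\lambda L^{28}\eta .
\]
Both conditions hold when $\lambda$ is a sufficiently small absolute constant times $L^{-28}$. This gives $\eta\ge cL^{-38}n^{\bs-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:priors} (Existence of indistinguishable effect distributions)}\label{app:priors}

\emph{Step 1: a common background.}
Let $\varrho(t)=1/(\pi(1+t^2))$, let $\Lambda$ be the probability measure on $D$ with density proportional to $\varrho$, and put
\[
g=\Lambda*\phi_L,\qquad\Delta=\frac1{L\sqrt n},\qquad w=g+\Delta^2\varrho .
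\]
We claim that
\begin{equation}\label{w}
w(t)\ge cL^{-2}n^{1-2b(t)}\varrho(t).
\end{equation}
If $d=\dist(t,D)\ge1$, the second term of $w$ suffices. If $d<1$, integrate over an interval of length $1/L$ in $D$ that starts at a point of $D$ nearest to $t$. This gives $g(t)\ge cL^{-1/2}n^{-d^2}\varrho(t)$.

\smallskip
\emph{Step 2: duality.}
Work in the real Hilbert space with norm $\|f\|^2=\int f^2/w$. By \eqref{w}, it contains every translate of $\phi_L$. Let $\mathcal C$ be the convex set of functions $\nu*\phi_L$, where $\nu$ is a finitely supported signed measure on $D$ with total variation at most $1/4$. We show that, if $c_0$ is small enough, the distance from $\varepsilon\phi_L$ to $\mathcal C$ is at most $\Delta$.

Suppose not. The separation theorem yields a function $T$ with $\int T^2w=1$ such that $h=h_T$ satisfies
\begin{equation}\label{sep}
\varepsilon h(0)\ge\Delta+\tfrac14\sup_D|h| .
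\end{equation}
The function $h$ is entire. By the Cauchy--Schwarz inequality and \eqref{w},
\[
|h(\zeta)|^2\le CL^3n^{2y^2-1}\int n^{2b(t)-2(t-x)^2}(1+t^2)\,dt\le CL^3(1+x^2)\,n^{2Q(\zeta)-1}.
\]
Here we bounded $b(t)-(t-x)^2$ by $B(x)$ for $|t-x|\le1$, and by $B(x)-(t-x)^2/2$ otherwise. Since $|y|\le Q(\zeta)$, there is an absolute constant $C_1\ge4$ with
\[
|h(\zeta)\sin\zeta/\zeta|\le C_1L^{3/2}n^{-1/2}e^{(L+1)Q(\zeta)} .
\]
Let $M=C_1L^{5/2}\varepsilon h(0)$. By \eqref{sep}, $M\ge C_1L^{3/2}n^{-1/2}$ and $M\ge\sup_D|h|$. Therefore
\[
W(\zeta)=\frac1{L+1}\log\frac{|h(\zeta)\sin\zeta/\zeta|}{M}
\]
belongs to $\cW$. The inequality $W(0)\le\bs$ gives $(C_1L^{5/2}\varepsilon)^{-1}\le e\,n^{\bs}$, that is, $c_0\ge1/(eC_1)$. Taking $c_0=1/(3C_1)$ yields a contradiction. This choice also ensures $\varepsilon\le1/4$.

\smallskip
\emph{Step 3: the two distributions.}
By Step 2, there is an admissible $\nu=\nu^+-\nu^-$ with $\|\varepsilon\phi_L-\nu*\phi_L\|\le2\Delta$. The Cauchy--Schwarz inequality gives $|\varepsilon-\nu(D)|\le2\Delta(\int w)^{1/2}\le3\Delta$. With $\mathrm d_0$ the point mass at $0$, define
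\[
\Lambda_0=\varepsilon\,\mathrm d_0+\nu^-+(1-\varepsilon-\nu^-(D))\Lambda,\qquad\Lambda_1=\nu^++(1-\nu^+(D))\Lambda .
\]
The densities $f_\ell=\Lambda_\ell*\phi_L$ satisfy $f_0+f_1\ge g$. Since $\|g\|\le1$, they also satisfy $\|f_0-f_1\|\le5\Delta$.

Where $g\ge w/2$, we use $(\sqrt{f_0}-\sqrt{f_1})^2\le2(f_0-f_1)^2/w$. Elsewhere $w\le2\Delta^2\varrho$, and we use $(\sqrt{f_0}-\sqrt{f_1})^2\le|f_0-f_1|$ and the Cauchy--Schwarz inequality. Thus
\[
\int(\sqrt{f_0}-\sqrt{f_1})^2\le50\Delta^2+5\sqrt2\,\Delta^2\le\frac{64}{nL^2}.
\]
The left side is subadditive over products, and its square root bounds the total variation distance. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Detection boundary for partial conjunction)}\label{app:main}

(i) If $\rho<1/A$, Lemma~\ref{lem:reg}(iv) gives $\ks\ge e^{-3}n$, and the claimed bound exceeds $1$ for a suitable $C$. Otherwise, let $\rho'$ be the largest grid point in \eqref{phat} that is at most $\rho$. The same lemma gives $\bs(\rho')\ge\bs(\rho)-3/L$, so $\eta\equiv\eta_{\rho'}\ge c/(L^{38}\ks)$.

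We have $D_\rho\subseteq D_{\rho'}$, and $(1-T)^{-1}\le1+T+2T^2$ whenever $|T|\le\frac12$. Condition~\ref{cond:loss} and independence therefore yield
\[
\E[\hat p_k]\le Ae^{-k\eta}(1+1/n)^n(1+3\eta/2)^{k/2}\le eA\,e^{-k\eta/4}.
\]
The statement on power follows from Markov's inequality.

(ii) We may assume that $n$ is large. Draw the rescaled means $\mu_j/\sqrt{2L}$ independently from $\Lambda_0$. The number of zeros is binomial with mean $n\varepsilon\ge c_0L^{3/2}k\ge2k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-n\varepsilon/8}\le C/L$. A valid test thus rejects with probability at most $\alpha+C/L$. By Proposition~\ref{prop:priors}, the same holds, with a larger $C$, when $\Lambda_1$ replaces $\Lambda_0$. In that case $\mubf\in\Theta(\delta)$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:shape} (Phases of the boundary)}\label{app:shape}

Continuity and monotonicity are in Lemma~\ref{lem:reg}(iv). Let $a$ and $V$ be as in Lemma~\ref{lem:barrier}.

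(i) Let $W(\zeta)=Q(\zeta)-V(\zeta-\rho)$. On $\{x>\rho-\frac12\}$, $B$ is convex by \eqref{B1}, so $W$ is subharmonic there. On $\{x<\rho-a\}$, $W=Q$. These half-planes cover $\bC$ because $a<\frac12$. Also $W\le Q$, and $W=0$ on $D$. Hence $W\in\cW$, and
\[
B(0)-V(-\rho)\le\bs(\rho)\le B(0).
\]
This proves that $\bs(\rho)=B(0)$ for $\rho\ge a$, and that $\bs(\rho)\ge\sqrt\rho$ for small $\rho$.

We next show that the set where $U=Q$ extends to the left of each of its real points. For $r>0$, the function $U(x+\ii(2r-y))+4r(y-r)$ is subharmonic, is at most $Q$, and equals $U$ on the line $y=r$. Replace $U$ on $\{y>r\}$ by the larger of the two functions. The result belongs to $\cW$, so it equals $U$. Taking $r=y/2$ and using symmetry, we obtain
\[
U(x+\ii y)\ge U(x)+y^2 .
\]
Suppose that $U(x_1)=Q(x_1)$ at a real point $x_1<\rho$. Then $U=Q$ on the line $x=x_1$. Replacing $U$ by $Q$ on $\{x<x_1\}$ again gives a member of $\cW$, so $U=Q$ there.

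Changing $\rho$ only translates the one-sided problem, so $\bs(\rho)=U_1(1-\rho)$. The set of $\rho$ with $\bs(\rho)=B(0)$ is therefore an interval $[\rho_0,1]$ with $\rho_0\le a$. We have $\rho_0>0$ because $\bs(\rho)\le3\sqrt\rho$ and $B\ge\frac12$. The stated formulas follow from \eqref{B1}. On $(0,\rho_0)$, $\bs$ is real analytic by Lemma~\ref{lem:reg}(iii). It is non-decreasing and not constant there, so it is strictly increasing.

(ii) If $\rho>2a$, the sets $\{|x|>\rho/2\}$ and $\{|x|<\rho-a\}$ cover $\bC$. By \eqref{B2} and the argument above, $Q(\zeta)-V(\zeta-\rho)-V(-\zeta-\rho)$ belongs to $\cW$. Hence $\bs(\rho)=B(0)=(1+\rho^2)/2$. The case $\rho=2a$ follows by continuity.

Let $R(\zeta)=\re\sqrt{\rho^2-\zeta^2}\ge0$. It is harmonic off $D$ and vanishes on $D$, so it is subharmonic. Where $R>0$, we have $R^2-x^2y^2/R^2=\rho^2-x^2+y^2$. The left side increases with $R$, which implies $|y|\le R\le\sqrt{\rho^2+y^2}$. Therefore
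\[
\sqrt{2-4\rho^2}\,R\le\tfrac14(2-4\rho^2)+R^2\le\tfrac12+y^2\le Q,
\]
and the lower bound follows. For the upper bound, consider $U-\sqrt2R-\rho^2/2$ on $\{|y|<1/\sqrt2\}\setminus D$. It is subharmonic and bounded above. It is non-positive on $D$, and also on the lines $|y|=1/\sqrt2$, where $Q\le1+\rho^2/2$. By the extended maximum principle, it is non-positive at the origin.

(iii) Let $\Omega=\{x>\rho-\frac12\}\setminus D$ in the one-sided case and $\Omega=\bC\setminus D$ in the two-sided case. In the stated ranges of $\rho$, the set $\Omega$ is connected and contains $0$. By \eqref{B1} and \eqref{B2}, the function $H$ in \eqref{H} satisfies $H<Q$ on $\Omega$.

Near any point of $\Omega$ at which $U=H$, the function $U-H$ is non-negative and, by Lemma~\ref{lem:reg}(iii), harmonic. It therefore vanishes near that point. So $\{U=H\}$ is both open and closed in $\Omega$. It is not all of $\Omega$, since $U\ge0$ while $H$ takes negative values on $\Omega$. Hence $U(0)>H(0)=\bmon(\rho)$. \qed

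\section{Proof of Theorem~\ref{thm:fdr} (Boundaries under $\FDR$ control)}\label{app:fdr}

\emph{Validity of Algorithm~\ref{alg}.}
Let $K_\ell$ be the number of true base nulls in $\cS_\ell\times\cG_\ell$. Conditioning on the scores outside $\cG_\ell$ fixes $\cS_\ell$ and $K_\ell$, and does not change the law of the scores in $\cG_\ell$. So with probability at least $1-q/2$, we have $\hat p^{(\ell)}_{K_\ell}>q/4$ for both $\ell$.

Suppose that this event occurs and that $\widehat\cR\ne\emptyset$. Since $\hat p_k$ is non-increasing in $k$, we get $K_\ell\le k'-1<qk|\cR|/4$. Each false discovery contributes at least $k$ to $K_1+K_2$, so the false discovery proportion is at most $q/2$. Hence $\FDR\le q/2+q/2$.

\smallskip
\emph{Attainment in (i).}
By Theorem~\ref{thm:main}(i) and Markov's inequality, a feature in $\Theta(\delta)$ is missed with probability at most $(m/q)\,CL^2\exp(-cL^2\log m)$, which tends to zero.

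\smallskip
\emph{Impossibility in (i) and (iii).}
Let $\Pi_0$ be a prior on the PC null and $\Pi_1$ a prior on $\Theta(\delta)$. Choose $s$ rows at random and draw their means from $\Pi_1$. Draw the other rows from $\Pi_0$, all independently. If $I$ is uniform among the $s$ chosen rows, the average of $\TPR$ equals $\Pr(I\in\widehat\cR)$.

Now regenerate row $I$ from $\Pi_0$, and call the new rejection set $\widehat\cR'$. Given the new means and data, $I$ is uniform among the $m-s+1$ null rows. The expected number of false discoveries is at most $m\cdot\FDR\le mq$. Therefore
\begin{equation}\label{swap}
\Pr(I\in\widehat\cR')\le\frac{mq}{m-s+1}=q+o(1).
\end{equation}

For (i), use the product priors of Appendix~\ref{app:main}, with $\Pi_0$ conditioned on having at least $k$ zeros. The two laws of the scores in row $I$ are within $C/L$ in total variation. So $\Pr(I\in\widehat\cR)\le q+o(1)$ by \eqref{swap}.

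For (iii), let $\Pi_1$ be the point mass at $(\delta,\dots,\delta)$ and let $\Pi_0=\Pi^{\mathrm{mon}}$. By \eqref{coupling} and monotonicity, $\Pr(I\in\widehat\cR)\le\Pr(I\in\widehat\cR')+4/L$. Setting the means of the $m-s$ null rows to zero makes their $p$-values stochastically larger, which can only decrease $\Pr(I\in\widehat\cR)$. The resulting mean matrix lies in $\cM_0$.

\smallskip
\emph{Attainment in (ii).}
The probability $\Pr(p_{ij}\le\frac12)$ equals $\frac12$ when $\mu_{ij}=0$ and exceeds $\frac23$ when $\dist(\mu_{ij},\cA)\ge1$. By Hoeffding's inequality, both $\cS_1$ and $\cS_2$ equal the set of replicated features, except with probability at most $2m\exp(-\lfloor n/2\rfloor/72)=o(1)$.

It thus suffices to consider the two $p$-values computed from this fixed set. For these, $N/3\le N_\ell\le N$ and, for large $n$, $qks/4\le k'\le N_\ell$. Apply Theorem~\ref{thm:main}(i) to the $N_\ell$ scores with $\rho=\delta/\sqrt{2L_N}$, which is allowed because $\rho\sqrt{2\log N_\ell}\le\delta$. The corresponding critical deficit is at most $N^{1-\bs(\rho)}=s\ks_s$. Hence
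\[
\E[\hat p^{(\ell)}_{k'}]\le CL_N^2\exp\Big(-\frac{c\,qk}{L_N^{38}\,\ks_s}\Big)\le CL_N^2e^{-cqL_N^2}\to0 .
\]

\smallskip
\emph{Impossibility in (ii).}
Apply Proposition~\ref{prop:priors} with $N$ in place of $n$ and $\rho=\delta/\sqrt{2L_N}$. Draw the $N$ rescaled means $\mu_{ij}/\sqrt{2L_N}$ of the first $s$ rows independently from $\Lambda_0$ or from $\Lambda_1$, and set the other rows to zero.

Under $\Lambda_0$, the number of zeros in each of the first $s$ rows is binomial with mean $n\varepsilon\ge c_0L_N^{3/2}k$. All $m$ PC nulls are therefore true, except with probability at most $s\exp(-c_0L_N^{3/2}/8)=o(1)$. When they are all true, $\FDR=\Pr(\widehat\cR\ne\emptyset)$. So $\Pr(\widehat\cR\ne\emptyset)\le q+o(1)$ under $\Lambda_0$, and hence also under $\Lambda_1$. Under $\Lambda_1$ the mean matrix lies in $\cM_0$, and $\TPR\le\Pr(\widehat\cR\ne\emptyset)$. \qed

\end{document}
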